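# A Characterization of the Latent Gaussian Copula Model for Binary and Mixed Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The latent Gaussian copula model explains binary data by thresholding Gaussian variables that are never observed. We ask whether this assumption can be replaced or relaxed. Call a family of binary distributions coherent if it is closed under selecting and relabeling variables, under limits, and under gluing two members along at most three shared variables. Suppose that a coherent family attains every feasible correlation matrix of three fair coins. We prove that either it contains every sign-symmetric distribution in every dimension, or its members with fair margins are exactly the median-dichotomized Gaussian distributions, possibly with a bound on the latent rank. No latent variable, parametrization or identifiability is assumed. For arbitrary cutoffs, we prove that the only coherent family strictly containing the latent Gaussian copula model is the family of all binary distributions. For mixed data, adding closure under independent concatenation and conditioning singles out the Gaussian copula.

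**Keywords:** Amalgamation, Binary data, Gaussian copula, Homogeneous metric space, Latent variable, Tetrachoric correlation

## 1 Introduction

A distribution of $d$ binary variables has $2^d-1$ free parameters, so high dimensional analysis requires a smaller model. One of the oldest treats each variable as a thresholded coordinate of a Gaussian vector (Pearson, 1900; Emrich and Piedmonte, 1991). Fan, Liu, Ning and Zou (2014) developed it into the latent Gaussian copula model for binary and mixed data. They recover the latent correlation matrix one pair at a time through a bridge function, and use it for graph estimation and principal component analysis.

The Gaussian assumption has been disputed at least since Yule (1912), and it is a real restriction. For example, the matrix obtained from the bridge function can be indefinite. Fan et al. (2014) project it onto the positive semidefinite cone, but under misspecification the defect can persist at any sample size. This suggests two questions. Could a different model offer the same structural conveniences? And could the model be enlarged a little, to accommodate data that it does not fit?

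Earlier work compares particular families. Joe (1997) lists closure under margins and a wide range of dependence among the properties desired of a multivariate model. Chaganty and Joe (2006) show that the dichotomized Gaussian family reaches a wide range of correlations. Marchetti and Wermuth (2015) study sign-symmetric, or palindromic, distributions and their relation to median dichotomization. Schäfer (2010) remarks that the Gaussian appears to be nearly the only usable latent distribution. We know of no theorem that ranges over all possible families.

This paper answers both questions for families that we call coherent. The main requirement is that two members which agree on at most three shared variables extend to a common member. Our first result is a dichotomy. A coherent family that leaves the correlations of three fair coins unrestricted either contains all sign-symmetric distributions, or is latent Gaussian at fair margins. In the second case the latent correlation matrix, its positive semidefiniteness and the arcsine bridge are all conclusions. Our second result is that no coherent family lies strictly between the latent Gaussian copula model and the saturated model. Our third result characterizes the Gaussian copula, and hence the model for mixed data.

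The proofs turn a family of distributions into a metric space with a homogeneity property for triples. The classical descriptions of homogeneous spaces assume local compactness (Busemann, 1942; Wang, 1952; Tits, 1955) or locally unique geodesics (Birkhoff, 1944). Lebedeva and Petrunin (2022) assume that isometries between arbitrary subsets extend. None of these assumptions is available here. Even four-point homogeneity can fail: the first branch of our dichotomy includes the measure algebra, which is three-point but not four-point homogeneous (Lebedeva and Petrunin, 2026). The main new step shows that one failure of a spherical orthogonality property generates arbitrarily large Boolean cubes. When there is no such failure, we reduce to Wang's theorem.

Section 2 fixes notation and recalls the model. Section 3 introduces coherence and treats fair margins. Sections 4 and 5 treat arbitrary cutoffs and mixed data. Section 6 discusses the scope of the results, and the appendix contains the proofs.

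## 2 Background

### 2.1 Notation

Binary variables take values in $\{-1,1\}$. We set $\operatorname{sign}(t)=1$ for $t>0$ and $-1$ otherwise. Variables and events that agree almost surely are identified, and $\mathbf X\simeq\mathbf Y$ denotes equality in law. A binary vector is *balanced* if its coordinates have mean zero, and *sign-symmetric* if $\mathbf X\simeq-\mathbf X$. The law of a balanced triple $(a,b,c)$ is determined by its correlations and $E(abc)$. It is sign-symmetric exactly when $E(abc)=0$.

For binary $x,y$, let
$$D(x,y)=\mathbb P(x\ne y)=\{1-E(xy)\}/2 .$$
For balanced variables, $x\perp y$ means $E(xy)=0$. We say that $z$ lies *between* $a$ and $b$ if $z=a$ on $\{a=b\}$. This is equivalent to $D(a,z)+D(z,b)=D(a,b)$. We write $\operatorname{maj}(a,b,c)=(a+b+c-abc)/2$ for the majority function.

A *model* is a set of laws of binary vectors of arbitrary finite lengths. The saturated model $\mathcal A$ consists of all such laws, and $\mathcal S$ consists of the sign-symmetric ones.

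### 2.2 Latent Gaussian Copula Model

**Definition 2.1.** The model $\mathcal L$ consists of the laws of
$$X_j=\operatorname{sign}(Z_j-\Delta_j),\qquad j=1,\dots,d,$$
where $\boldsymbol Z\sim N(0,\boldsymbol\Sigma)$, $\boldsymbol\Sigma$ is any correlation matrix and $\Delta_j\in[-\infty,\infty]$. For $r\le\infty$, the submodel $\mathcal G_r$ is given by $\boldsymbol\Delta=0$ and $\operatorname{rank}(\boldsymbol\Sigma)\le r$.

This is the binary model of Fan et al. (2014), including its boundary points. By their Lemma 3.1, for finite cutoffs $\mathbb P(X_j=X_k=1)$ is strictly increasing in $\Sigma_{jk}$. It runs continuously between the Fréchet bounds. Hence every pair $x,y$ of nonconstant binary variables has a unique latent, or tetrachoric, correlation $\rho(x,y)\in[-1,1]$.

We have $\rho(x,y)=1$ exactly when $x$ and $y$ are *nested*, meaning $x\le y$ or $y\le x$. For balanced variables, the formula of Sheppard (1899) gives
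$$\rho(x,y)=\cos\{\pi D(x,y)\}.\tag{1}$$

The matrix of tetrachoric correlations need not be positive semidefinite. For the uniform law on the six vectors in $\{-1,1\}^4$ with sum zero, its off-diagonal entries all equal $-1/2$, and it has the eigenvalue $-1/2$.

## 3 Coherent Models for Balanced Binary Data

### 3.1 The Conditions

**Definition 3.1 (Coherent model).** A model $\mathcal C$ is *coherent* if it satisfies the following conditions.

(C1) If the law of $(X_1,\dots,X_d)$ is in $\mathcal C$, so is that of $(\pm X_{j_1},\dots,\pm X_{j_k})$, for any fixed signs and any indices, possibly repeated.

(C2) In each dimension, $\mathcal C$ is closed under limits.

(C3) Suppose that $(\mathbf X,\mathbf Y)$ and $(\mathbf X',\mathbf Y')$ have laws in $\mathcal C$, where $\mathbf X\simeq\mathbf X'$ has between zero and three coordinates. Then some $(\mathbf U,\mathbf V,\mathbf V')$ with law in $\mathcal C$ satisfies $(\mathbf U,\mathbf V)\simeq(\mathbf X,\mathbf Y)$ and $(\mathbf U,\mathbf V')\simeq(\mathbf X',\mathbf Y')$.

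Condition (C1) says that the model does not depend on which variables are recorded or how their levels are named. Condition (C3) says that if two studies each fit the model and agree on their few shared items, then the model can describe them jointly. Such gluing underlies the construction of decomposable graphical models (Dawid and Lauritzen, 1993). Here no conditional independence is required, so the gluing may take place at a latent level or in any other way.

We also use one flexibility condition.

(F) Every correlation matrix of three balanced binary variables is attained by a balanced member of $\mathcal C$.

**Lemma 3.1.** *The models $\mathcal A$, $\mathcal S$, $\mathcal L$ and $\mathcal G_r$, $3\le r\le\infty$, are coherent and satisfy (F).*

### 3.2 A Geometric Representation

A family of binary variables is a *$\mathcal C$-family* if all its finite subfamilies have laws in $\mathcal C$. The next lemma places the whole model on one probability space. It is a version of the construction of Fraïssé (1954); see Ben Yaacov (2015) for metric structures.

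**Lemma 3.2 (Transfer).** *For a nonempty coherent model $\mathcal C$, there is a $\mathcal C$-family $M$ with the following property. Let $\boldsymbol a\in M^k$ with $0\le k\le3$. Let $(\boldsymbol a',(y_t)_{t\in T})$ be any $\mathcal C$-family with $T\subset\mathbb R$ and $\boldsymbol a'\simeq\boldsymbol a$. Then there are $x_t\in M$ with $(\boldsymbol a,(x_t))\simeq(\boldsymbol a',(y_t))$.*

In particular, $M=-M$, and every member of $\mathcal C$ is realized in $M$. Let $M_0$ be the set of balanced elements of $M$. For $a,b\in M_0$, let $I(a,b)$ be the set of elements of $M_0$ between $a$ and $b$. The dichotomy is governed by the following property:
$$a,b,x\in M_0,\quad b\ne-a,\quad x\perp a,\quad x\perp b\quad\Longrightarrow\quad x\perp z\ \text{ for all }z\in I(a,b).\tag{2}$$

**Lemma 3.3.** *Let $\mathcal C$ be coherent and satisfy (F). If (2) fails, then $\mathcal S\subset\mathcal C$.*

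**Lemma 3.4.** *Let $\mathcal C$ be coherent and satisfy (F). If (2) holds, then every finite subset of $M_0$ lies in a subfamily $\{x_v:v\in\mathbb S^{k-1}\}\subset M_0$, for some finite $k$, that has the law of $\{\operatorname{sign}\langle\boldsymbol G,v\rangle\}$ with $\boldsymbol G\sim N(0,\mathbf I_k)$.*

We call such a subfamily a *Gaussian sphere*.

### 3.3 Theoretical Properties

**Theorem 3.1.** *Let $\mathcal C$ be coherent and satisfy (F). Then exactly one of the following holds.*

*(1) $\mathcal C$ contains every sign-symmetric law in every dimension.*

*(2) The balanced members of $\mathcal C$ are exactly $\mathcal G_r$, for some $r\in\{3,4,\dots,\infty\}$.*

Thus the sign-symmetric coherent models satisfying (F) are precisely
$$\mathcal G_3\subset\mathcal G_4\subset\cdots\subset\mathcal G_\infty\subset\mathcal S .$$

Weak forms of parsimony exclude the first alternative. For even $d$, the uniform laws on $\{-1,1\}^d$ and on $\{\prod_jx_j=1\}$ are sign-symmetric and have the same proper margins. Also, the $d$-variate members of $\mathcal S$ form a simplex of dimension $2^{d-1}-1$. These two facts give the following corollary.

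**Corollary 3.1.** *Let $\mathcal C$ be coherent and satisfy (F). Its balanced members are $\mathcal G_r$ for some $r$ if either*

*(a) its members are identified by their margins of some fixed order, or*

*(b) for some $d$, its $d$-variate members have a locally Lipschitz parametrization by fewer than $2^{d-1}-1$ real parameters.*

Gluing cannot be dropped from Theorem 3.1. The sign-symmetric laws with a positive semidefinite tetrachoric matrix satisfy (C1), (C2) and (F). They omit the six-point law of Section 2.2. They also include the uniform law on $\{x_1x_2x_3x_4=1\}$, which is not latent Gaussian.

Nor can "three" be replaced by "two" in (F). Consider the members of $\mathcal G_\infty$ with $\Sigma_{jk}=\Gamma_{jk}^3$ for some correlation matrix $\boldsymbol\Gamma$. This model is coherent, by the proof of Lemma 3.1 applied to $\boldsymbol\Gamma$. It contains every balanced pair and any number of independent coins, but not the triple whose latent correlations all equal $-1/2$.

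## 4 Coherent Models with Arbitrary Cutoffs

The hypotheses of Theorem 3.1 do not determine the unbalanced members. Replace $\Delta_j$ in Definition 2.1 by $R\Delta_j$, where $R$ is independent of $\boldsymbol Z$ and $\nu R^2\sim\chi^2_\nu$ for a fixed $\nu$. The proof of Lemma 3.1 applies to this latent $t$ model, whose balanced members are $\mathcal G_\infty$. It differs from $\mathcal L$, because two latent coordinates can have independent median splits and dependent splits at other cutoffs.

The next theorem shows that no unsaturated coherent model, of this or any other kind, enlarges $\mathcal L$.

**Theorem 4.1.** *If $\mathcal C$ is coherent and $\mathcal L\subset\mathcal C$, then $\mathcal C=\mathcal L$ or $\mathcal C=\mathcal A$.*

Suppose that we add to $\mathcal L$ a single law outside it, in any dimension and however close to $\mathcal L$. Every way of restoring coherence then produces all binary distributions. In particular, a population with an indefinite tetrachoric matrix belongs to no coherent extension of $\mathcal L$ other than the saturated model.

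## 5 Coherent Models for Mixed Data

Let $\mathcal K$ be a family of copulas that is closed under selecting coordinates, with repetition allowed. It defines a model for mixed data by dichotomizing some coordinates and applying increasing transformations to the others. The Gaussian copulas give the model in Definition 6.1 of Fan et al. (2014).

Let $\mathcal B(\mathcal K)$ consist of the laws of $(\operatorname{sign}(U_j-q_j))_j$, where $\boldsymbol U$ has its law in $\mathcal K$ and $q_j\in[0,1]$. Consider the following conditions.

(K1) $\mathcal B(\mathcal K)$ is coherent, satisfies (F), and omits at least one sign-symmetric law.

(K2) The concatenation of two independent vectors with laws in $\mathcal K$ has its law in $\mathcal K$.

(K3) If $\boldsymbol U$ has its law in $\mathcal K$, then for almost every $t$ the conditional law of $(U_2,\dots,U_d)$ given $U_1=t$ admits a copula in $\mathcal K$.

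Conditions (K2) and (K3) correspond to two basic operations on a latent graph: taking a disjoint union and conditioning on a vertex.

**Theorem 5.1.** *The family $\mathcal K$ satisfies (K1)–(K3) if and only if it is the family of all Gaussian copulas, including the singular ones.*

## 6 Discussion

Among coherent models satisfying (F), the latent Gaussian structure at balanced margins follows from any restriction at all on sign-symmetric laws. With arbitrary cutoffs, the latent Gaussian copula model is maximal among unsaturated coherent models. These statements concern families of distributions and do not imply that a given data set is latent Gaussian. They show that an extension designed to improve the fit must give up one of (C1)–(C3) or become saturated.

We have not classified the unbalanced members of all coherent models satisfying (F), and the latent $t$ example shows that there are several possibilities. We also do not know whether gluing along two variables would suffice, or whether approximate gluing forces an approximate version of the dichotomy.

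## A Appendix

### A.1 Proof of Lemma 3.1

Condition (C1) is clear, as is (C2) for $\mathcal A$ and $\mathcal S$. For $\mathcal L$ and $\mathcal G_r$, the law is a continuous function on a compact parameter set, which gives (C2).

For (C3) in $\mathcal A$ and $\mathcal S$, make the two extensions conditionally independent given the shared variables. In $\mathcal L$ and $\mathcal G_r$, set constant coordinates aside and write the latent variables as $\langle\boldsymbol G,v_j\rangle$, with unit vectors in a common Euclidean space. For $\mathcal G_r$ this space can have dimension at most $r$. By Section 2.2, the shared variables have the same cutoffs and Gram matrix in both representations. An orthogonal map therefore aligns their vectors, and the union of the two systems gives the required member.

For three binary variables, the distances $D$ satisfy the triangle inequalities and sum to at most $2$. Hence the numbers $\pi D$ are the sides of a possibly degenerate triangle on $\mathbb S^2$. By (1), $\mathcal G_3$ satisfies (F). □

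### A.2 Proof of Lemma 3.2

By (C2), the laws of $\mathcal C$-families on a given index set form a compact set under convergence of finite-dimensional distributions.

Consider two $\mathcal C$-families that agree in law on at most three shared variables. By (C3), any finite parts of them can be glued. By (C1), the remaining indices can be filled with copies of one variable. Compactness then gives a gluing of the entire families.

Start with any nonempty $\mathcal C$-family $M^{(0)}$. Given $M^{(n)}$, well-order all pairs consisting of a tuple $\boldsymbol a$ from $M^{(n)}$ and the law of an extension as in the lemma. Glue these extensions on one at a time, using Kolmogorov's theorem at limit stages, to obtain $M^{(n+1)}$. The union of the $M^{(n)}$ has the required property. □

### A.3 Proof of Lemma 3.3

Throughout this subsection, $\mathcal C$ is coherent and satisfies (F). The definition of betweenness gives
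$$z,z'\in I(a,b)\ \Rightarrow\ I(z,z')\subset I(a,b),\qquad\quad z\in I(a,b)\ \Rightarrow\ b\in I(z,-a).\tag{3}$$
If $z\in I(a,b)$, then $azb=a+b-z$ has mean zero. The law of such a triple is thus determined by its distances.

A *path* is a map $t\mapsto\gamma_t$ from a compact interval into $M_0$ with $D(\gamma_s,\gamma_t)=|s-t|$. Any $a,b\in M_0$ are joined by a path. Indeed, (F) and transfer supply midpoints. Repeated bisection and limits in probability give a $\mathcal C$-family indexed by an interval, which we transfer over $(a,b)$.

A concatenation of paths is a path whenever its length equals the distance between its ends. Hence each $z\in I(a,b)$ lies on a path from $a$ to $b$. Since $I(a,-a)=M_0$, every path extends to one of length $1$.

A *profile* is a function $g(t)=E(x\gamma_t)$, where $x\in M_0$ and $\gamma$ is a path. Profiles are $2$-Lipschitz. They are preserved by restriction, negation, and translation or reflection of the argument. By compactness and transfer, they are also preserved by uniform limits.

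**Lemma A.1.**

*(i) Every profile has a realization with $E(x\gamma_s\gamma_t)=0$ for all $s,t$.*

*(ii) Let $x,a,b\in M_0$ satisfy $E(xab)=0$. Every profile on $[0,D(a,b)]$ with end values $E(xa)$ and $E(xb)$ is the profile of $x$ along some path from $a$ to $b$.*

*(iii) If a piece of a profile is replaced by a profile on the same subinterval with the same end values, the result is a profile.*

*(iv) The zero function on $[0,1]$ is a profile.*

*Proof.* (i) We may take the interval to be $[0,1]$. Put $k(t)=E(x\gamma_0\gamma_t)$. Then $k$ is $2$-Lipschitz and $k(0)=k(1)=0$. For $s\le t$,
$$E(x\gamma_s\gamma_t)=-2E\{x\,1(\gamma_s\ne\gamma_t)\}=k(t)-k(s).\tag{4}$$

Suppose that $k(s)=k(t)$. Then $(x,\gamma_s,\gamma_t)\simeq(-x,-\gamma_s,-\gamma_t)$. Transfer gives a path $\gamma'$ from $\gamma_s$ to $\gamma_t$ with $(x,\gamma')\simeq(-x,-\gamma|_{[s,t]})$. Substituting $\gamma'$ into $\gamma$ leaves the profile unchanged. It replaces $k$ by $2k(s)-k$ on $[s,t]$ and does not change $k$ elsewhere.

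By compactness, some realization of the profile minimizes $c=\max|k|$. Suppose that $c>0$. Only finitely many components of $\{|k|>c/2\}$ contain a point where $|k|>3c/4$. Making the substitution on each of them gives $\max|k|\le3c/4$, a contradiction.

(ii) Realize the profile as in (i). The triple formed by its variable and the ends of its path has the law of $(x,a,b)$. Now transfer the path.

(iii) Realize the longer profile as in (i), and apply (ii) to the subinterval.

(iv) By (F), for every $t\in[0,1]$ some profile on $[0,1]$ vanishes at $0$, $t$ and $1$. Suppose that $g$ vanishes at $0,1/n,\dots,j/n$ and $1$, and let $f$ vanish at $0$, $(j+1)/n$ and $1$. By continuity, $|g(u)|=|f(u)|$ for some $u\in[j/n,(j+1)/n]$. Replacing $g$ on $[u,1]$ by $f$ or $-f$ adds a zero at $(j+1)/n$. Induction gives a profile vanishing at all multiples of $1/n$. Let $n\to\infty$. □

A *bump* is a profile on an interval of length less than $1$ that vanishes at both ends, extended by zero to $\mathbb R$. Its *width* is the diameter of its support. By (iii) and (iv), a bump is a profile on any interval of length at most $1$ that contains its support.

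Suppose that two bumps are supported in one such interval and agree at a point $u$. By (iii), the function equal to the first on the left of $u$ and to the second on the right is a profile on that interval. We call this operation *switching at $u$*.

*Proof of Lemma 3.3.* Since (2) fails, there is a nonzero bump.

**Step 1: there are arbitrarily narrow nonzero bumps.** After restriction, translation and negation, we have a bump $g$ that is positive on $(0,\ell)$ and zero elsewhere, with $\ell<1$. Let $0<h<\min(\ell,1-\ell)$. The difference $g-g(\cdot-h)$ is positive at $h$ and negative at $\ell$. Switch from $g(\cdot-h)$ to $g$ at a zero in between. The new bump is positive exactly on $(h,\ell)$. Repeating this gives any smaller width.

**Step 2: a fastest rising profile is unique.** For $w\in[-1,1]$, let $T(w)$ be the least $r\ge0$ such that some profile takes the values $0,w,0$ at $-r,0,r$. By (F), $r=1/2$ qualifies, and the minimum is attained by (C2). Also, $T(w)=0$ exactly when $w=0$.

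If $g$ is a bump of width at most $1/2$, then
$$g(s)=0\quad\Longrightarrow\quad T\{g(t)\}\le|t-s|.\tag{5}$$
Indeed, if $g(t)\neq0$, both $g$ and $g(2t-\cdot)$ are supported in $[t-1/2,t+1/2]$. Switch between them at $t$, keeping $g$ on the side of $s$.

Next, if $g$ has width at most $1/4$, then
$$|T\{g(t)\}-T\{g(s)\}|\le|t-s|.\tag{6}$$
To see this, let $s<t$ and $u=T\{g(s)\}$. By reflection, it suffices to show that $T\{g(t)\}\le u+t-s$. If $g(s)=0$, this is (5). Otherwise $u\le1/4$ by (5). Take a bump $f$ supported in $[s-u,s+u]$ with $f(s)=g(s)$, and switch from $f$ to $g$ at $s$. The result has width at most $1/2$ and vanishes at $s-u$, so (5) gives the claim.

By Step 1 and (5), we can choose $\beta\ne0$ with $r=T(\beta)\le1/8$ as small as we wish. Let $B$ be a bump supported in $[0,2r]$ with $B(r)=\beta$. Any profile $f$ on $[0,r]$ with end values $0$ and $\beta$ can be substituted into $B$. Then (6) forces $T\{f(t)\}=t$. Thus $f$ is continuous and injective, and is the inverse of $T$ on the interval between $0$ and $\beta$. Consequently $f=B$ on $[0,r]$, and $B$ is injective there.

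By Lemma A.1(i), choose $x,a,m\in M_0$ with
$$D(a,m)=r,\qquad E(xa)=0,\qquad E(xm)=\beta,\qquad E(xam)=0 .$$
Every $z\in I(a,m)$ lies on a path from $a$ to $m$, so
$$E(xz)=B\{\mathbb P(A_z)\}\quad\text{for all }z\in I(a,m),\qquad\text{where }A_z=\{z\ne a\}.\tag{7}$$
Call $z,z'\in I(a,m)$ *incomparable* if neither of $A_z,A_{z'}$ contains the other. For $w\in I(z,z')$ we have $A_z\cap A_{z'}\subset A_w\subset A_z\cup A_{z'}$.

**Step 3: some incomparable pair satisfies $E(xzz')=0$.** Write $\kappa(z,z')=E(xzz')$, and suppose that $\kappa\ne0$ on all incomparable pairs.

The pair $a,m$ has at least two midpoints. To see this, use Lemma A.1 and transfer to choose $x'\perp a,m$ with $E(x'am)=0$. Take a bump $f$ supported in $[0,r]$ with $f(r/2)\ne0$, and apply Lemma A.1(ii) to $f$ and to $-f$.

Distinct midpoints are incomparable. Since $(x,a,m)\simeq(-x,-a,-m)$, transfer shows that $\kappa$ takes both signs on pairs of distinct midpoints. Hence there are distinct midpoints $p,z,z'$ such that
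$$\kappa(p,z)\ \text{and}\ \kappa(p,z')\ \text{both have the sign opposite to that of }\kappa(z,z').\tag{8}$$
Put $H=A_z\setminus A_{z'}$ and $H'=A_{z'}\setminus A_z$. These events have the same positive probability.

Consider any $p\in I(a,m)$ that satisfies (8). Along a path from $p$ to $z'$, the function $\kappa(\cdot,z)$ has a zero, which must be comparable with $z$. Therefore $H\subset A_p$ or $H'\cap A_p=\emptyset$. Exchanging $z$ and $z'$ shows that $H'\subset A_p$ or $H\cap A_p=\emptyset$. Together these give
$$H\cup H'\subset A_p\qquad\text{or}\qquad(H\cup H')\cap A_p=\emptyset.\tag{9}$$

Now start from the midpoint $p$. In the first case of (9), move it along a path to $a$, so that $A_p$ shrinks. Stop when $A_p$ has lost a part of $H\cup H'$ of probability $\mathbb P(H)/2$. Throughout, $A_p$ meets both $H$ and $H'$ and contains neither $A_z$ nor $A_{z'}$. So $p$ stays incomparable with $z$ and $z'$, and (8) persists by continuity. The final point violates (9).

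In the second case, move $p$ towards $m$ until $A_p$ has gained a part of $H\cup H'$ of probability $\mathbb P(H)/2$. Throughout, $A_p$ contains neither $H$ nor $H'$ and is contained in neither $A_z$ nor $A_{z'}$. The same contradiction follows.

**Step 4: $M_0$ contains a square.** Take $z,z'$ from Step 3, and put
$$u=\mathbb P(A_z),\qquad u'=\mathbb P(A_{z'}),\qquad u^*=\mathbb P(A_z\cup A_{z'}).$$
We may assume that $u\le u'<u^*\le r$. Switch from $B$ to $B(2u^*-\cdot)$ at $u^*$, and restrict to $[u,2u^*-u']$. This interval has length $D(z,z')$, and the end values are $B(u)=E(xz)$ and $B(u')=E(xz')$. Lemma A.1(ii) gives $y\in I(z,z')$ with $E(xy)=B(u^*)$. By (3), (7) and the injectivity of $B$, we have $\mathbb P(A_y)=u^*$. Hence
$$A_y=A_z\cup A_{z'} .$$

Move $z$ along a path towards $y$ until $\mathbb P(A_z)=u'$. The last display remains true, and $y$ is now a midpoint of $z,z'$ at distance $\delta=u^*-u'\in(0,r]$ from each.

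Choose $c\in I(m,-a)$ with $D(a,c)=u'+1/2$. Then $c\perp z,z'$, and $c=-a=y$ on $\{z\ne z'\}$. Thus $y=\operatorname{maj}(z,z',c)$, and taking expectations gives $E(zz'c)=0$. Therefore $(z,z',c)\simeq(z,z',-c)$. By transfer,
$$\operatorname{maj}(z,z',-c)=z+z'-y\in M_0 .$$
A further transfer shows that $z+z'-y\in M_0$ for *every* triple in $M_0$ in which $y$ is a midpoint of $z,z'$ at distance $\delta$ from each.

**Step 5: squares generate all sign-symmetric laws.** Take points $a_0,\dots,a_n$ at spacing $\delta$ along a path, with $n=\lfloor1/\delta\rfloor$. The events $H_i=\{a_{i-1}\ne a_i\}$ are disjoint and have probability $\delta$. For $J\subset\{1,\dots,n\}$, let $a_J$ be $a_0$ with its sign reversed on $\bigcup_{i\in J}H_i$. For distinct $i,j\notin J$,
$$a_{J\cup\{j\}}=a_J+a_{J\cup\{i,j\}}-a_{J\cup\{i\}}.\tag{10}$$

Call an ordering of $\{1,\dots,n\}$ good if $a_J\in M_0$ for all its initial segments $J$. The natural ordering is good. By Step 4 and (10), adjacent transpositions preserve goodness. Hence every $a_J$ belongs to $M_0$.

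It follows that $a_0\mathbf W$ has its law in $\mathcal C$ whenever $\mathbf W$ is a binary vector that is constant on each $H_i$ and equals $(1,\dots,1)$ elsewhere. Moreover, $E\{a_0\,1(H_i)\}=E(a_{i-1}-a_i)/2=0$, so $a_0$ is independent of $\mathbf W$. Since $\delta\le r$ can be arbitrarily small, these laws approximate every sign-symmetric law. Condition (C2) finishes the proof. □

### A.4 Proof of Lemma 3.4

We use the following theorem of Wang (1952). Let a compact geodesic metric space have more than one point. Suppose that any pair of points can be carried by an isometry of the space to any other pair at the same distance. Then, up to scale, the space is a round sphere, a real, complex or quaternionic projective space, or the Cayley plane, with its standard metric. Among these spaces, only in spheres does each point have a unique farthest point.

We also need to pass from bivariate laws to joint laws.

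**Lemma A.2.** *Let $\boldsymbol\xi$ be a random vector in $\mathbb R^k$ with $\mathbb P(\langle\boldsymbol\xi,v\rangle=0)=0$ for every $v\ne0$. If binary variables $(x_v)_{v\ne0}$ have the same bivariate laws as $(\operatorname{sign}\langle\boldsymbol\xi,v\rangle)_{v\ne0}$, then the two families have the same law.*

*Proof.* Betweenness is determined by bivariate laws. Hence, almost surely, the set $P=\{v\in\mathbb Q^k\setminus\{0\}:x_v=1\}$ is closed under addition and positive rational scaling, and contains exactly one of each pair $\pm v$.

Let $e=(1,0,\dots,0)$. On $\{x_e=1\}$, define
$$\ell(v)=\sup\{c\in\mathbb Q:v-ce\in P\},\qquad v\in\mathbb Q^k .$$
The set in braces is a lower set. Since $x_{v-ce}\to\mp x_e$ in probability as $c\to\pm\infty$, the supremum is almost surely finite. The function $\ell$ is odd and superadditive, hence additive. So $\ell(v)=\langle\boldsymbol\eta,v\rangle$ for a random vector $\boldsymbol\eta$.

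For rational $c$ with $v\ne ce$, we have on $\{x_e=1\}$
$$\{\ell(v)>c\}\subset\{x_{v-ce}=1\}\subset\{\ell(v)\ge c\}.$$
Thus the law of $\ell(v)$ on this event equals that of $\langle\boldsymbol\xi,v\rangle/\xi_1$ on $\{\xi_1>0\}$. In particular, $x_v=\operatorname{sign}\ell(v)$ almost surely on the event. By the Cramér–Wold theorem, $\boldsymbol\eta$ on $\{x_e=1\}$ has the law of $\boldsymbol\xi/\xi_1$ on $\{\xi_1>0\}$.

Apply the same argument to $(-x_v)$ on $\{x_e=-1\}$. This proves the claim for rational $v$, and continuity in probability gives the rest. □

*Proof of Lemma 3.4.* For $b\ne\pm a$, let $L(a,b)$ be the union of the four sets $I(\pm a,\pm b)$. Call a subset of $M_0$ *flat* if it is closed under negation and contains $L(a,b)$ whenever it contains $a$ and $b\ne\pm a$. By (2), every set $x^\perp=\{y\in M_0:y\perp x\}$ is flat. This parallels the flatness of bisectors in the characterizations of Busemann (1942).

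**Step 1: paths between non-antipodal points are unique.** Suppose that $z\ne z'$ are midpoints of $a,b$, where $D(a,b)=2t<1$. Then $z'\ne-z$. Choose $w\in I(b,-a)$ with $D(a,w)=t+1/2$. We have $w\perp z,z'$, $b\in I(z,w)\cap I(z',w)$ and $b\ne\pm w$.

Choose $x\in L(z,z')$ with $x\perp z$. Flatness of $w^\perp$ gives $x\perp w$. Flatness of $x^\perp$ then gives $x\perp b$. Since $z'\in I(b,-w)$ by (3), it also gives $x\perp z'$. So $x^\perp$ contains $L(z,z')$, and hence $x$ itself, which is impossible.

Thus midpoints are unique, and by bisection so are paths of length less than $1$. The set $L(a,b)$ therefore consists of the unique path from $a$ through $b$ to $-a$, together with its negative. It is a circle of length $2$, determined by any two of its points that are neither equal nor antipodal.

**Step 2: all triples in $M_0$ are sign-symmetric.** Take $x,a,b\in M_0$. The case $b=\pm a$ is trivial. Otherwise, let $\gamma$ be the path from $a$ through $b$ to $-a$. Since $k(0)=k(1)$ in (4), some $s\in[0,1/2]$ has $k(s)=k(s+1/2)$.

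Transfer over $(x,\gamma_s,\gamma_{s+1/2})$ gives a path $\gamma'$ with $(x,\gamma')\simeq(-x,-\gamma)$ that agrees with $\gamma$ at $s$ and $s+1/2$. Step 1 gives $\gamma'=\gamma$, so $E(xab)=0$.

The law of any triple is now determined by its distances. For $a\perp b$, let $[a,b;t]$ be the point at time $t\in[0,1]$ on the path from $a$ through $b$ to $-a$. By transfer and Step 1, there is a function $\Psi$ such that
$$D(x,[a,b;t])=\Psi\{D(x,a),D(x,b),t\}.$$
Its graph is compact by (C2), so $\Psi$ is continuous. For $y,y'\perp e$, two applications give
$$D([e,y;t],[e,y';t'])=\Psi\big[t,\ \Psi\{1/2,D(y,y'),t\},\ t'\big].\tag{11}$$

**Step 3: finite sets lie in compact flats.** For pairwise orthogonal $e_1,\dots,e_k$, define $V(\emptyset)=\emptyset$, $V(e_1)=\{\pm e_1\}$ and
$$V(e_1,\dots,e_k)=\big\{[e_k,y;t]:y\in V(e_1,\dots,e_{k-1}),\ 0\le t\le1\big\},\qquad k\geq2.$$
Inductively, this set lies in every flat containing $e_1,\dots,e_k$. In particular, $y\perp e_k$ in the definition. By (11) and induction, it is compact, and any two such sets with the same $k$ are isometric by a map that matches their generators.

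We claim the following Gram–Schmidt property. If $z\in M_0\setminus V(e_1,\dots,e_k)$, then $z\in V(e_0,e_1,\dots,e_k)$ for some $e_0\perp e_1,\dots,e_k$ that lies in every flat containing $z,e_1,\dots,e_k$. For $k=0$, take $e_0=z$. For $k\ge1$, choose $y\in L(e_k,z)$ with $y\perp e_k$, and apply the induction hypothesis to $y$ and $e_1,\dots,e_{k-1}$. The resulting $e_0$ lies in the flat $e_k^\perp$, which proves the claim.

The flat $\{e_1,\dots,e_k\}^{\perp\perp}$ contains no element orthogonal to all the $e_i$. By the claim, it equals $V(e_1,\dots,e_k)$, which is therefore flat. Repeated use of the claim also places every finite subset of $M_0$ in some $V=V(e_1,\dots,e_k)$ with $k\ge2$.

**Step 4: $V$ is a Gaussian sphere.** The space $V$ is compact and geodesic. Given $a,b\in V$, put $f_1=a$ and choose $f_2\in V$ with $f_2\perp f_1$ and $b=[f_1,f_2;D(a,b)]$.

A compact metric space is not isometric to a proper subset of itself. Hence $V(f_1,\dots,f_j)\ne V$ for any orthogonal system with $j<k$, and Step 3 extends $f_1,f_2$ to an orthogonal system $f_1,\dots,f_k$ in $V$. For the same reason, the isometry from $V$ to $V(f_1,\dots,f_k)$ is onto $V$. It carries the pair $(e_1,[e_1,e_2;D(a,b)])$ to $(a,b)$.

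Wang's theorem now applies. The only point at distance $1$ from $a$ is $-a$, so $V$ is a round sphere on which $\pi D$ is the angular distance. By (1), its bivariate laws are those of $\operatorname{sign}\langle\boldsymbol G,v\rangle$. Lemma A.2, with $x_v=x_{v/\|v\|_2}$, gives the joint law. □

### A.5 Proof of Theorem 3.1

If (2) fails, apply Lemma 3.3. Otherwise, let $r$ be the supremum of the $k$ for which $M_0$ contains a Gaussian sphere indexed by $\mathbb S^{k-1}$. These spheres realize every member of $\mathcal G_r$. By Lemma 3.4, they account for every balanced member of $\mathcal C$. Condition (F) for three uncorrelated variables gives $r\ge3$. The alternatives are exclusive by the example in Section 2.2. □

### A.6 Proof of Theorem 4.1

**Lemma A.3.** *Let $\mathcal C$ be coherent and satisfy (F) and (2). A nonconstant $Y\in M$ is nested with at most one element of $M_0$.*

*Proof.* The case $EY=0$ is trivial, and by negation we may assume that $EY<0$. Let $K=\{X\in M_0:X\ge Y\}$. This set contains no antipodal pair, and it contains $I(X,X')$ whenever it contains $X$ and $X'$.

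Suppose that $K$ has two elements. Then there are a path $\gamma$ on $[0,1]$ and $\delta=1/n$, $n\ge3$, with $\gamma_0,\gamma_\delta,\gamma_{2\delta}\in K$. If $\gamma_t,\gamma_{t+\delta}\in K$, then $(Y,\gamma_t,\gamma_{t+\delta})\simeq(Y,\gamma_0,\gamma_\delta)$. Transfer and the uniqueness in Step 1 of Section A.4 give $\gamma_{t+2\delta}\in K$, provided that $t+2\delta\le1$. By induction, $\gamma_1=-\gamma_0\in K$, a contradiction. □

When this element exists, we denote it by $\bar Y$.

*Proof of Theorem 4.1.* Since $\mathcal L\subset\mathcal C$, condition (F) holds.

**Case 1: (2) holds.** Every pair of binary variables has its law in $\mathcal L$. Given nonconstant $Y,Y'\in M$, extend their latent Gaussian representation by the median split of the latent variable of $Y$. Transfer shows that $\bar Y$ exists and that $\rho(\bar Y,Y')=\rho(Y,Y')$. Here Lemma A.3 ensures that $\bar Y$ does not depend on $Y'$. Applying this twice gives
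$$\rho(Y,Y')=\rho(\bar Y,\bar Y').\tag{12}$$
In particular, $Y$ is determined by $\bar Y$ and $EY$. By transfer, every combination of an element of $M_0$ and a mean in $(-1,1)$ occurs.

Take $Y_1,\dots,Y_d\in M$, and a Gaussian sphere $\{x_u\}$ containing $\bar Y_j$ for each nonconstant $Y_j$. For $u\ne0$, let $y_{c,u}\in M$ be determined by
$$\bar y_{c,u}=x_{u/\|u\|_2},\qquad\mathbb P(y_{c,u}=1)=\Phi(c/\|u\|_2),$$
where $\Phi$ is the standard normal distribution function. Put $y_{c,0}=\operatorname{sign}(c)$ for $c\ne0$. This family contains all the $Y_j$. By (12), it has the bivariate laws of $\operatorname{sign}(c+\langle\boldsymbol G,u\rangle)$. Lemma A.2 with $\boldsymbol\xi=(1,\boldsymbol G)$ shows that $(Y_1,\dots,Y_d)$ has its law in $\mathcal L$. Hence $\mathcal C=\mathcal L$.

**Case 2: (2) fails.** By Lemma 3.3, $\mathcal S\subset\mathcal C$. By transfer, the majority of any sign-symmetric triple in $M_0$ belongs to $M_0$.

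Every odd Boolean function of $x_1,\dots,x_n$ is a composition of negations and majorities. Indeed, it is determined by its values on $\{x_1=1\}$, where $\operatorname{maj}(-x_1,a,b)=a\wedge b$. Therefore $M_0$ contains every odd Boolean function of any sign-symmetric tuple of its elements.

Let $G_0,G_1,\dots$ be independent standard normal variables, and let $c>0$. Realize in $M$ the joint law of
$$X=\operatorname{sign}(G_0),\qquad Y=\operatorname{sign}(G_0-c),\qquad\operatorname{sign}(G_0\pm G_j),\quad j\ge1 .$$
Let $p_n$ be the proportion of $j\le n$ for which $\operatorname{sign}(G_0+G_j)=\operatorname{sign}(G_0-G_j)$. By the preceding paragraph,
$$X_n'=X\operatorname{sign}\{p_n-2\Phi(c)+1\}\in M_0 .$$
Since $p_n\to2\Phi(|G_0|)-1$, these variables converge to $X'=X\operatorname{sign}(|G_0|-c)$. We have $Y=X\wedge X'$, and $D(X,X')=2\Phi(c)-1$ takes every value in $(0,1)$. By (C2) and transfer,
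$$X\wedge X'\in M\quad\text{and}\quad X\vee X'\in M\qquad\text{for all }X,X'\in M_0.\tag{13}$$
The second assertion follows by negation, and the cases $X'=\pm X$ hold because $M$ contains the constants.

Let $\mathbf W$ be any binary vector and $\epsilon$ an independent fair sign. The vector $(\epsilon,\epsilon\mathbf W)$ is sign-symmetric, so by (13) the law of $(\epsilon\wedge\epsilon W_j)_j$ is in $\mathcal C$. Thus $\mathcal C$ contains every law with mass at least $1/2$ at $(-1,\dots,-1)$. By (C1), the same holds for $(1,\dots,1)$.

Let $n$ be even. Suppose that $a\le b\le b'$ in $M$ equal $1$ with probabilities $(i-1)/n$, $i/n$ and $(i+1)/n$. Then $(a,b,b',a+b'-b)$ has its law in $\mathcal C$. For $i\ne n/2$, this follows from the preceding paragraph. For $i=n/2$, the law is that of $(X\wedge X',X,X\vee X',X')$ with $D(X,X')=2/n$. By transfer, $a+b'-b\in M$.

Since $\mathcal L\subset\mathcal C$, there is a chain $-1=a_0\le\dots\le a_n=1$ in $M$ with steps of probability $1/n$. The transposition argument following (10) shows that $M$ contains every binary variable that is constant on each event $\{a_{i-1}\ne a_i\}$. Hence $\mathcal C$ contains all laws whose probabilities are multiples of $1/n$. By (C2), $\mathcal C=\mathcal A$. □

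### A.7 Proof of Theorem 5.1

The Gaussian copulas satisfy (K1) by Lemma 3.1 and Section 2.2. They satisfy (K2) and (K3) by the standard properties of Gaussian vectors.

Conversely, assume (K1)–(K3) and put $\mathcal C=\mathcal B(\mathcal K)$. Property (2) holds by Lemma 3.3. By Theorem 3.1 and (K2), the balanced members of $\mathcal C$ are $\mathcal G_\infty$.

**Step 1: bivariate laws.** One uniform variable can be cut at two levels, so $\bar Y$ exists for every nonconstant $Y\in M$. Put $\theta(Y,Y')=\rho(\bar Y,\bar Y')$. By transfer and Lemma A.3, $\theta(Y,Y')$ depends only on the law of $(Y,Y')$. Condition (K2) then gives
$$Y,Y'\text{ independent}\quad\Longrightarrow\quad\theta(Y,Y')=0.\tag{14}$$

Let $\gamma$ be any path on $[0,1]$ from $\bar Y$ to $-\bar Y$. The function $E(Y\gamma_t)$ changes sign. At a zero the two variables are independent, so (14) forces $t=1/2$. Since $Y$ and $\bar Y$ are nested, the law of $(Y,\bar Y,\gamma_{1/2})$ is determined by its bivariate margins, and hence by $EY$. By transfer and uniqueness of paths, so is the law of $(Y,\gamma)$. Thus, for $X\in M_0$, the law of $(Y,X)$ depends only on $EY$ and $\theta(Y,X)$.

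**Step 2: conditional laws are Gaussian scale mixtures.** Let $U$ be a uniform variable whose cuts $\operatorname{sign}(U-q)$, for rational $q$, belong to $M$. Take any Gaussian sphere containing its median split, of any dimension $n$. Index it by $(c,u)\in\mathbb R\times\mathbb R^n$, up to positive scaling, so that the median split is $x_{(1,0)}$. As in Lemma A.2, on $\{U>1/2\}$ we have $x_{(c,u)}=\operatorname{sign}(c+\langle\boldsymbol\eta,u\rangle)$ for a random vector $\boldsymbol\eta\in\mathbb R^n$.

By Step 1, for rational $q\ge1/2$ and unit $u$, the probability $\mathbb P(U>q,\langle\boldsymbol\eta,u\rangle>c)$ depends only on $(q,c)$. It does not depend on $u$, $n$, or the choices of $U$ and the sphere. Hence, for almost every $t>1/2$, the conditional characteristic function of $\boldsymbol\eta$ given $U=t$ has the form $\psi_t(\|u\|_2)$, where $\psi_t$ is independent of these choices.

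By the theorem of Schoenberg (1938), if $\psi(\|u\|_2)$ is a characteristic function in every dimension, then $\psi(s)=E\exp(-\sigma^2s^2/2)$ for a random variable $\sigma\ge0$. So, given $U=t$, the vector $\boldsymbol\eta$ has the law of $\sigma_t\boldsymbol G$, with $\sigma_t$ independent of $\boldsymbol G\sim N(0,\mathbf I_n)$. Since $\eta_1\ne0$ almost surely, $\sigma_t>0$ almost surely for almost every $t$.

Fix unit vectors $u_j$ and numbers $c_j$, $j\le d$. Since $\mathcal G_\infty\subset\mathcal C$, some copula in $\mathcal K$ has median splits distributed as
$$(x_{(1,0)},x_{(-c_1,u_1)},\dots,x_{(-c_d,u_d)}).$$
Realize these splits in $M$ together with all rational cuts of the first coordinate, and apply the preceding argument to a Gaussian sphere containing the splits. By (K3), for almost every $t>1/2$,
$$\text{the law of }\big(\operatorname{sign}(\sigma_t\langle\boldsymbol G,u_j\rangle-c_j)\big)_{j\le d}\ \text{ belongs to }\mathcal C.\tag{15}$$
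Choose one $t$ that works for a countable dense set of parameters in every dimension. By (C2), it works for all parameters.

**Step 3: the scale is constant.** Let $(Z_1,Z_2)$ be standard normal with correlation $s$, independent of $\sigma_t$, and put $Y_j=\operatorname{sign}(\sigma_tZ_j-1)$. By (15), these variables can be realized in $M$ together with $\bar Y_j=\operatorname{sign}(Z_j)$. Thus $\theta(Y_1,Y_2)=s$.

The covariance of $Y_1$ and $Y_2$ is continuous in $s$ and negative at $s=-1$. By (14), it has no zero for $s<0$, so it is nonpositive at $s=0$. Its value there is $4\operatorname{Var}\{\Phi(-1/\sigma_t)\}$. Hence $\sigma_t$ is a positive constant. Now (15) gives $\mathcal L\subset\mathcal C$, and Theorem 4.1 with (K1) gives $\mathcal C=\mathcal L$.

Finally, let $\boldsymbol U$ have its law in $\mathcal K$, and let $\boldsymbol\Sigma$ be the latent correlation matrix of its median splits. The cuts at any $q_1,\dots,q_d\in(0,1)$ and the median splits jointly have a law in $\mathcal L$. Nested variables have latent correlation one, so each cut has the same latent variable as the corresponding median split. Therefore
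$$\mathbb P(U_j\le q_j\text{ for all }j)=\mathbb P\{Z_j\le\Phi^{-1}(q_j)\text{ for all }j\},\qquad\boldsymbol Z\sim N(0,\boldsymbol\Sigma).$$
Every member of $\mathcal K$ is thus a Gaussian copula. Every $\boldsymbol\Sigma$ occurs because $\mathcal G_\infty\subset\mathcal B(\mathcal K)$. □

## References

Ben Yaacov, I. (2015). Fraïssé limits of metric structures. *J. Symb. Log.* **80**, 100–115.

Birkhoff, G. (1944). Metric foundations of geometry. I. *Trans. Amer. Math. Soc.* **55**, 465–492.

Busemann, H. (1942). *Metric Methods in Finsler Spaces and in the Foundations of Geometry.* Princeton University Press.

Chaganty, N. R. and Joe, H. (2006). Range of correlation matrices for dependent Bernoulli random variables. *Biometrika* **93**, 197–206.

Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* **21**, 1272–1317.

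Emrich, L. J. and Piedmonte, M. R. (1991). A method for generating high-dimensional multivariate binary variates. *Amer. Statist.* **45**, 302–304.

Fan, J., Liu, H., Ning, Y. and Zou, H. (2014). High dimensional semiparametric latent graphical model for mixed data. arXiv:1404.7236.

Fraïssé, R. (1954). Sur l'extension aux relations de quelques propriétés des ordres. *Ann. Sci. École Norm. Sup.* **71**, 363–388.

Joe, H. (1997). *Multivariate Models and Dependence Concepts.* Chapman and Hall.

Lebedeva, N. and Petrunin, A. (2022). All-set-homogeneous spaces. arXiv:2211.09671.

Lebedeva, N. and Petrunin, A. (2026). Metric foundations of geometry. arXiv:2609.26410.

Marchetti, G. M. and Wermuth, N. (2015). Palindromic Bernoulli distributions. arXiv:1510.09072.

Pearson, K. (1900). On the correlation of characters not quantitatively measurable. *Phil. Trans. R. Soc. A* **195**, 1–47.

Schäfer, C. (2010). Parametric families on large binary spaces. arXiv:1008.0055.

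Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* **39**, 811–841.

Sheppard, W. F. (1899). On the application of the theory of error to cases of normal distribution and normal correlation. *Phil. Trans. R. Soc. A* **192**, 101–167.

Tits, J. (1955). Sur certaines classes d'espaces homogènes de groupes de Lie. *Acad. Roy. Belg. Cl. Sci. Mém.* **29**(3).

Wang, H.-C. (1952). Two-point homogeneous spaces. *Ann. of Math.* **55**, 177–191.

Yule, G. U. (1912). On the methods of measuring association between two attributes. *J. R. Statist. Soc.* **75**, 579–652.
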